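# On the Dimension Needed to Compute the Variance in Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization supplies, along with a reconstructed curve or surface, a variance that tells how reliable each of its points is. Keren and Werman proposed to compute this variance, to within a factor $1+c$, using a finite basis chosen before the sample points are known. This paper asks how small the basis can be if it must serve all sets of at most $l$ sample points. The smoothness term is the usual second-order one, with weight $\lambda$, on the unit interval ($d=1$) or square ($d=2$). Let $l\ge4$, $L=l/\lambda\ge1$ and $0<c\le1$.

If the smoothness term is kept, the least dimension has order $(L/c)^{1/3}$ for curves and $L/c$ for surfaces. If it may be replaced by any quadratic penalty, order $(L/c)^{d/4}$ is still necessary, provided this number is at most $l$ and $c\ge L^{-1/9}$. For curves, an explicit basis attains this lower bound. For surfaces it is attained up to a factor $\sqrt{\log(e/c)}$ when $c\ge L^{-\alpha}$, where $\alpha>0$ is an absolute constant.

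## 1 Introduction

A function on $\Omega=[0,1]^d$ is often recovered from noisy heights $y_i$ at points $x_i$ by minimizing $\sum_i[f(x_i)-y_i]^2+\lambda S(f)$ over the Sobolev space $H=H^2(\Omega)$. Here $S(f)=\int_\Omega|\nabla^2f|^2$, that is, $\int (f'')^2$ for curves and $\iint(f_{xx}^2+2f_{xy}^2+f_{yy}^2)$ for surfaces. When the cost is read as a negative log-probability, the height at $x$ acquires the *variance* [11, 12, 19]

$$V_x=\frac12\sup_{f\in H}\frac{f(x)^2}{\sum_i f(x_i)^2+\lambda S(f)}.$$

It depends on the *sample set* $\{x_i\}$ but not on the heights. A sample set may repeat points, and is always assumed to contain $d+1$ affinely independent ones.

Keren and Werman [11] restrict the supremum to a fixed space of sines and low-degree polynomials. A fixed space is convenient when many sample sets are compared, as in their search for the best places to sample. For $l$ points and a factor $1+c$, they state the dimensions $c^{-1}\sqrt{l/\lambda}$ for curves and $l/(c\sqrt\lambda)$ for surfaces. (Their factor refers to $\sqrt{V_x}$, which changes $c$ by a bounded multiple.) Two questions arise:

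1) What dimension does the best subspace need?

2) Their finite-dimensional formula for the variance makes sense with any penalty matrix. How much can be saved by choosing the penalty as well as the basis?

To state the answers, define a *model* to be a finite-dimensional space $U$ of real functions on $\Omega$, together with a nonnegative quadratic form $P$ on $U$. Its variance is

$$\tilde V_x=\frac12\sup_{f\in U}\frac{f(x)^2}{\sum_i f(x_i)^2+P(f)},$$

with $0/0$ read as $0$. It is a *subspace model* if $U\subset H$ and $P=\lambda S$. It is *accurate* if

$$V_x/(1+c)\le\tilde V_x\le(1+c)V_x$$

for every $x\in\Omega$ and every sample set of at most $l$ points. The model may depend on $l$, $\lambda$ and $c$. Throughout, $l\ge4$, $L=l/\lambda\ge1$ and $0<c\le1$. Up to absolute constants, the following dimensions are obtained for accurate models.

| | curves | surfaces |
|---|---|---|
| best subspace model (Theorem 3.1) | $(L/c)^{1/3}$ | $L/c$ |
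| lower bound for all models (Theorem 4.1) | $(L/c)^{1/4}$ | $(L/c)^{1/2}$ |
| construction (Theorems 5.1, 6.1) | $(L/c)^{1/4}$ | $[(L/c)\log(e/c)]^{1/2}$ |

The second row assumes $c\ge L^{-1/9}$ and $(L/c)^{d/4}\le l$. The third assumes $c\ge L^{-1/9}$ for curves, and $c\ge L^{-\alpha}$ with a small absolute $\alpha>0$ for surfaces. For example, fix $\lambda$ and $c$ and let $l$ grow. For surfaces, every subspace model then needs order $l$ functions, while the best model needs exactly order $\sqrt l$.

Much related work chooses the basis after seeing the sample points [5, 20]. In that setting, relative bounds on the variance are known with a rank equal, up to logarithms, to the *effective dimension* [7, 17]. Janz, Akhavan and Tsybakov [9] show that for Matérn kernels of the present smoothness the largest effective dimension has order $L^{d/4}$. Thus, for fixed $c$, the models built here reach that order without seeing the points. Fixed trigonometric bases are analyzed in [15, 22]. Random Fourier features are analyzed in [4], with guarantees that hold with high probability for each given sample set. Lower bounds on the rank are known for particular variational methods under other criteria [6, 14].

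The idea of compressing fine scales by random or nearly orthogonal vectors comes from the theory of widths, in particular from Kashin [10] and Höllig [8]. What is added here is a lower bound valid for every basis and penalty, and a sparsity property of the reproducing kernel that holds for all sample sets. Without this property, the compression argument of Section 6 would give $c^2$ in place of $c$.

Section 2 collects the tools and Section 3 answers the first question. Section 4 proves the general lower bound. Sections 5 and 6 give the constructions for curves and surfaces.

## 2 Some Notions and Tools

The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. Cubes are parallel to the axes, and the cells of a grid are taken to be disjoint. Write $S(f,g)$ for the bilinear form of $S$, and $\mu(A)$ for the number of sample points in $A$.

Fix $x$, and put $v=2V_x$ and $\tilde v=2\tilde V_x$. By the Riesz theorem there is $h\in H$ such that

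$$\sum_i h(x_i)f(x_i)+\lambda S(h,f)=f(x)\qquad(f\in H),\tag{1}$$

and $v=h(x)$. The *energy* of $f$ in a set $A$ is

$$\mathcal E_f(A)=\sum_{x_i\in A}f(x_i)^2+\lambda\int_{A\cap\Omega}|\nabla^2f|^2 .$$

Write $\mathcal E=\mathcal E_h$, so that $\mathcal E(\Omega)=v$.

### 2.1 The Variance as a Minimum

A vector $u$ of weights on the sample points is identified with the measure $\sum u_i\delta_{x_i}$. Its total variation $\|u\|_1$ is at most $\sqrt l\,|u|$, where $|u|$ is the Euclidean norm. A finitely supported signed measure is *balanced* if it annihilates the affine functions.

Let $H_\circ$ consist of the functions in $H$ that vanish at the origin and at the $d$ unit vectors. On $H_\circ$, the form $S$ is an inner product equivalent to that of $H$. For a measure $\sigma$, define $r_\sigma\in H_\circ$ by $S(r_\sigma,f)=\sigma(f)$ for $f\in H_\circ$. If $\sigma$ is balanced, this identity holds on all of $H$.

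Put $w_i=h(x_i)$ and $\nu=\delta_x-w$. By (1), $\nu(f)=\lambda S(h,f)$. Hence $\nu$ is balanced, $\sum w_i=1$, and

$$v=|w|^2+S(r_\nu)/\lambda,\qquad \|\nu\|_1\le2\sqrt l\,|w|\le2\sqrt{lv}.\tag{2}$$

A map $\Phi:\Omega\to\mathbb R^n$ defines a model of dimension at most $n+d+1$. Its functions are $q+\beta\cdot\Phi$ with $q$ affine, and its penalty is the least value of $\lambda|\beta|^2$ among such representations. A subspace model containing the affine functions has this form, with $\Phi$ an $S$-orthonormal basis of $U\cap H_\circ$. Put $\Phi(\sigma)=\int\Phi\,d\sigma$ and

$$D(\sigma,\sigma')=\frac{\Phi(\sigma)\cdot\Phi(\sigma')-S(r_\sigma,r_{\sigma'})}{\lambda},\qquad J(u)=|u|^2+\frac{S(r_u)}{\lambda}.$$

**Lemma 1** *For the model defined by $\Phi$,*

$$\tilde v=\min\{|z|^2+|\Phi(\delta_x-z)|^2/\lambda\},\qquad v=\min\{|z|^2+S(r_{\delta_x-z})/\lambda\},$$

*where $z$ ranges over the weights with $\delta_x-z$ balanced. Consequently,*

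$$\tilde v=v+D(\nu,\nu)+\min_{u\ \mathrm{balanced}}\{J(u)+D(u,u)-2D(\nu,u)\}.\tag{3}$$

*Proof.* If $f=q+\beta\cdot\Phi$, then $f(x)=\sum z_if(x_i)+\beta\cdot\Phi(\delta_x-z)$. By Cauchy–Schwarz, $\tilde v$ is at most the first minimum.

The form $\sum f(x_i)^2+\lambda|\beta|^2$ is positive definite on pairs $(q,\beta)$. Take the pair that represents evaluation at $x$, and let $z$ be the values of its function at the sample points. Then $\delta_x-z$ is balanced and $\Phi(\delta_x-z)=\lambda\beta$, which gives equality. The same argument applies to $v$, with minimizer $w$.

For (3), write $z=w+u$ and use $w\cdot u=u(h)=S(r_\nu,r_u)/\lambda$. ∎

### 2.2 Local Estimates

A cube $R\subset\Omega$ of side $t$ is *heavy* if each of its $4^d$ subcubes of side $t/4$ contains at least $\lambda t^{d-4}$ sample points.

**Lemma 2** *Let $R\subset\Omega$ be a cube of side $t$, and let $p_0,\dots,p_d\in\bar R$ span a simplex of volume at least $t^d/16$. For $f\in H$,*

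$$t^{d-4}\sup_Rf^2+t^{-2}\int_R|\nabla f|^2\le C\Big(\int_R|\nabla^2f|^2+t^{d-4}\max_a f(p_a)^2\Big).$$

*If $R$ is heavy, the left side is at most $C\mathcal E_f(R)/\lambda$.*

*Proof.* Scale to $t=1$. The Poincaré and Sobolev inequalities [1] give an affine $q$ with $\sup|f-q|+\|\nabla(f-q)\|_2\le C\|\nabla^2f\|_2$. The volume condition bounds the coefficients of $q$ by $C\max|q(p_a)|$. This proves the first claim.

For the second, take the subcubes at one corner of $R$ and at its $d$ neighboring corners. In each, choose the sample point where $f^2$ is least. These points satisfy $t^{d-4}f(p_a)^2\le\mathcal E_f(R)/\lambda$. They span length at least $t/2$ when $d=1$, and area at least $3t^2/32$ when $d=2$. ∎

For a cell $Q$ of side $t$, put $\kappa_Q=\min\{1,\mu(Q)t^{4-d}/\lambda\}$.

**Lemma 3** *(a) Suppose $\psi\in H$ vanishes outside $Q$, $|\psi|\le t^{2-d/2}$ and $S(\psi)\le1$. Then $|\nu(\psi)|\le\sqrt{\lambda\mathcal E(Q)}$. If also $x\notin Q$, then $|\nu(\psi)|\le\sqrt{\lambda\kappa_Q\mathcal E(Q)}$.*

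*(b) If $\chi$ is smooth and $\chi(x)=0$, then*

$$\int\chi\,d\mathcal E\le\lambda\int|\nabla^2h|\,\big(2|\nabla\chi||\nabla h|+|\nabla^2\chi||h|\big).$$

*Proof.* For (a), apply Cauchy–Schwarz to $\nu(\psi)=\lambda S(h,\psi)$, and, when $x\notin Q$, also to $\nu(\psi)=-\sum h(x_i)\psi(x_i)$. Part (b) is Caccioppoli's inequality, obtained by putting $f=\chi h$ in (1). ∎

## 3 The Case of a Subspace

**Theorem 3.1** *The least dimension of an accurate subspace model is $\asymp(L/c)^{d/(4-d)}$.*

*Proof.* For the upper bound, let $U$ contain the affine functions. Suppose that $\sup f^2\le\rho S(f)$ for every $f\in H_\circ$ that is $S$-orthogonal to $U$. Then $S(r_\sigma)-|\Phi(\sigma)|^2\le\rho\|\sigma\|_1^2$. The minimizer $z$ for $\tilde v$ in Lemma 1 satisfies $\|\delta_x-z\|_1\le2\sqrt{l\tilde v}$, as in (2). Using it in the formula for $v$ gives

$$\tilde v\le v\le(1+4L\rho)\tilde v.\tag{4}$$

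Let $U$ be spanned by the affine functions and the $r_{\delta_y}$, where $y$ runs over the vertices of a grid of mesh $t=1/K$. This is a standard choice; see [9]. The functions in $H_\circ$ orthogonal to $U$ vanish on the grid, so Lemma 2 gives $\rho=Ct^{4-d}$. It suffices to take $K\asymp(L/c)^{1/(4-d)}$.

For the lower bound, let $U$ be accurate and of dimension $n$. Adjoining the affine functions preserves accuracy and gives a map $\Phi$ with at most $n$ components.

Divide $\Omega$ into $N=K^d$ cells of side $t=1/K$. For a cell $Q$, let $\sigma_Q$ be the unit mass at its center minus the average of the unit masses at its vertices. This measure is balanced. Subtracting from $f$ its affine interpolant at $d+1$ vertices and applying Lemma 2 gives

$$\sigma_Q(f)^2\le C_1t^{4-d}\int_Q|\nabla^2f|^2 .$$

Sum over the cells and over the components of $\Phi$. It follows that some cell has $|\Phi(\sigma_Q)|^2\le C_1t^{4-d}n/N$.

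Let $x$ be the center of this cell, and put $\lfloor l/2^d\rfloor$ sample points at each of its vertices. Their total number $l'$ is at least $l/2$. Then

$$\tilde v\le\frac1{l'}+\frac{C_1n}{N}\,\frac{t^{4-d}}\lambda,\qquad v\ge\frac1{l'}+\frac{t^{4-d}}{C_2\lambda}.$$

The first inequality is Lemma 1 with equal weights. The second is Bessel's inequality for the constant function and a smooth bump centered at $x$ and supported inside $Q$. These two functions are orthogonal in the inner product of (1).

Choose $K=\lceil(4C_1C_2n)^{1/d}\rceil$. Then $v\le(1+c)\tilde v$ forces $t^{4-d}\le4C_2c/L$. Since $K^d\le Cn$, the bound follows. ∎

For curves, the basis $1,x,\sin\pi x,\dots,\sin n\pi x$ of [11] is already of optimal order. Indeed, the functions $\sqrt2\sin(k\pi x)/(k\pi)^2$ are an orthonormal basis of $H_\circ$, so (4) holds with $\rho=2/(3\pi^4n^3)$.

For surfaces, the count $l/(c\sqrt\lambda)$ has the right dependence on $l$ and $c$. For small $\lambda$, however, no subspace of that dimension serves all sample sets: $\sqrt\lambda$ must be replaced by $\lambda$.

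## 4 A Lower Bound for All Models

Nothing is assumed in this section about the functions of the model or its penalty. The idea is to surround a point by a dense patch of samples, and then to add a thin background of samples everywhere. The true variance at the point hardly changes. A model can reproduce this only if it contains a function concentrated near that point, and a small space cannot contain many such functions.

**Theorem 4.1** *If $c\ge L^{-1/9}$ and $(L/c)^{d/4}\le l$, every accurate model has dimension at least $(L/c)^{d/4}/C$.*

*Proof.* An accurate model has dimension $n\ge1$, so $L/c$ may be assumed larger than any fixed constant. The first hypothesis is equivalent to $1/c\le(L/c)^{1/10}$.

Put $K=\lfloor\frac12(L/c)^{1/4}\rfloor$ and $t=1/K$. Divide $\Omega$ into $N=K^d\le l/2$ cells, and let $Z$ be the set of their centers. Set

$$b=\lfloor l/(2N)\rfloor\ge1,\qquad M=\lambda t^{d-4}.$$

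Then $M\asymp l/(cN)$, $b\asymp cM$ and $\lceil M\rceil\le CM$.

*The sample sets.* The background $B$ consists of $b$ copies of every point of $Z$. For $z\in Z$, let *layer $a$* consist of the cells whose centers are at distance $at$ from $z$ in the maximum norm. Put $k=\lceil1/c\rceil$. The patch $X_z$ has $\lceil M\rceil$ points at the center of each of the $4^d$ subcubes of each cell in layers $0,\dots,k$. These cells are therefore heavy. The size of the patch is at most

$$Cc^{-d-1}l/N\le Cl\,(L/c)^{(d+1)/10-d/4}\le l/2 .$$

So both $X_z$ and $X_z\cup B$ have at most $l$ points.

For a sample set $X$, let $F(X)=1/v$ be the least energy of a function in $H$ with $f(z)=1$. Define $\tilde F(X)=1/\tilde v$ in the same way for the model. Write $F=F(X_z)$. A bump of radius $t/8$ about $z$ vanishes on $X_z$, so

$$F\le CM.\tag{5}$$

*The true variance hardly changes.* This step uses De Giorgi's device of cutting off in a layer of small energy. Let $g$ attain $F$, with energies taken relative to $X_z$. Some layer $a\in\{1,\dots,k\}$ carries energy at most $cF$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the earlier layers and $0$ on the later ones, with $|\nabla\chi|\le C/t$ and $|\nabla^2\chi|\le C/t^2$.

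Lemma 2, applied to the cells of layer $a$, gives $\mathcal E_{\chi g}(\Omega)\le(1+Cc)F$. Applied to all cells of the patch, it gives

$$b\sum_{y\in Z}(\chi g)(y)^2\le CbF/M\le CcF .$$

Since $(\chi g)(z)=1$,

$$F(X_z\cup B)\le(1+Cc)F.\tag{6}$$

*The model contains concentrated functions.* Let $g_z\in U$ attain $\tilde F(X_z\cup B)$. The minimum is attained because the form is nonnegative and $U$ is finite-dimensional. The function $g_z$ also competes for $\tilde F(X_z)$. By accuracy, (6) and (5),

$$b\sum_{y\in Z}g_z(y)^2\le\tilde F(X_z\cup B)-\tilde F(X_z)\le\Big[(1+c)(1+Cc)-\frac1{1+c}\Big]F\le CcM\le Cb .$$

The $N\times N$ matrix $\Gamma=(g_z(y))_{z,y\in Z}$ thus has unit diagonal and rows of bounded Euclidean norm. Its rank is at most $n$. Its trace is at most the sum of its singular values, so by Cauchy–Schwarz (compare [2]),

$$N^2=(\operatorname{tr}\Gamma)^2\le n\sum_{z,y}g_z(y)^2\le CnN .$$

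Hence $n\ge N/C$. ∎

Sparse Gaussian process methods add a correction to the low-rank variance [16]. A correction $\delta(x)\ge0$ that is added to $\tilde v$ and does not depend on the sample set cannot evade the theorem. Placing $l-d$ of the samples at $z$ shows that $\delta(z)\le4/l$. For the sample sets in the proof, this gives $\delta(z)/v\le C/(cN)\le c/4$ once $L/c$ is large. So $\tilde v$ itself is within a factor $1+Cc$ of $v$ on these sets, which is all that the proof uses.

## 5 The 1-D Case

A subspace model discards the fine scales. The model of this section keeps many of them, but lets different locations share the same few coefficients. This works because, on each scale, $h$ is essentially made of a bounded number of basis functions.

For a dyadic interval $I\subset[0,1]$ of length $2^{-j}$, consider the $C^1$ functions on the line that vanish outside $I$ and are cubic on each half of $I$. They form a two-dimensional space. Choose an $S$-orthonormal basis of it, and let $\Psi_j$ be the set of the $2^{j+1}$ functions so chosen at level $j\ge0$. They satisfy $|\psi|\le2^{-3j/2}$.

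Together with two orthonormal cubics that vanish at $0$ and $1$, these functions form an orthonormal basis of $H_\circ$, since their second derivatives are Alpert's piecewise linear basis of $L^2[0,1]$ [3]. Put $\|\sigma\|_{(j)}=\sum_{\psi\in\Psi_j}|\sigma(\psi)|$. Then

$$\|\sigma\|_{(j)}\le2\cdot2^{-3j/2}\|\sigma\|_1.\tag{7}$$

**Lemma 4** *For every sample set, every $x$ and every $j$, $\ \|\nu\|_{(j)}\le C\sqrt{\lambda v}$.*

*Proof.* Put $t=2^{-j}$. By Lemma 3(a) and symmetry, it suffices to show that $\sum_I\sqrt{\kappa_I\mathcal E(I)}\le C\sqrt v$, where $I$ runs over the dyadic intervals of length $t$ to the right of the one containing $x$.

Going from left to right, collect these intervals into consecutive groups $G_1,\dots,G_k$ with $1\le\sum\kappa_I<2$ in each, followed by a remainder $G_{k+1}$ with $\sum\kappa_I<1$. Let $e_a$ be the energy of $h$ in $G_a\cup\dots\cup G_{k+1}$.

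For $a\le k$, the group $G_a$ has at least $\lambda/t^3$ sample points. One of them, $p_a$, therefore satisfies $h(p_a)^2\le t^3\mathcal E(G_a)/\lambda$.

Let $a+2\le k$. The interval $R=[p_a,p_{a+2}]$ has length $s\ge t$, so Lemma 2 gives

$$s^{-4}\int_Rh^2+s^{-2}\int_R(h')^2\le C(e_a-e_{a+3})/\lambda .$$

Apply Lemma 3(b) to a function $\chi$ that rises from $0$ to $1$ across $R$, with $|\chi'|\le C/s$ and $|\chi''|\le C/s^2$. The result is $e_{a+3}\le C(e_a-e_{a+3})$, that is, $e_{a+3}\le\frac{C}{C+1}e_a$.

Thus the $e_a$ decrease geometrically from $e_1\le v$. By Cauchy–Schwarz within each group, the required sum is at most $\sum_a\sqrt{2e_a}\le C\sqrt v$. ∎

For an odd prime $p$, consider the $p^2$ unit vectors

$$p^{-1/2}\big(e^{2\pi i(as^2+bs)/p}\big)_{s=0}^{p-1}\in\mathbb C^p=\mathbb R^{2p},\qquad0\le a,b<p .$$

By the evaluation of Gauss sums, the inner product of any two distinct ones is at most $p^{-1/2}$ in absolute value [21].

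**Theorem 5.1** *If $d=1$ and $c\ge L^{-1/9}$, there is an explicit accurate model of dimension at most $C(L/c)^{1/4}$.*

*Proof.* Let $A\ge2$ be a constant to be chosen. Let $N=2^{j_0}$ be the least power of $2$ with $N\ge A(L/c)^{1/4}$, and put $j_1=\lfloor4j_0/3\rfloor$. For $j_0\le j\le j_1$, choose by Bertrand's postulate a prime

$$p_j\in[q_j,2q_j],\qquad q_j=2N\,2^{-(j-j_0)/2}\ge2N^{5/6}.$$

Since $p_j^2\ge2N^{4/3}\ge|\Psi_j|$, the functions $\psi\in\Psi_j$ can be assigned distinct vectors $\xi_\psi\in\mathbb R^{2p_j}$ from the family above.

The components of $\Phi$ are the two cubics, the functions of $\Psi_j$ for $j<j_0$, and the components of

$$\Phi_j(y)=\sum_{\psi\in\Psi_j}\psi(y)\,\xi_\psi,\qquad j_0\le j\le j_1 .$$

Their number is $2N+\sum2p_j\le CN$.

Expand $S(r_\sigma,r_{\sigma'})$ in the orthonormal basis. In $D(\sigma,\sigma')$, the diagonal terms up to level $j_1$ cancel. Therefore

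$$\lambda|D(\sigma,\sigma')|\le\sum_{j=j_0}^{j_1}p_j^{-1/2}\|\sigma\|_{(j)}\|\sigma'\|_{(j)}+\sum_{j>j_1}\|\sigma\|_{(j)}\|\sigma'\|_{(j)} .$$

For $\sigma=\sigma'=\nu$, use Lemma 4 in the first sum, and (7) and (2) in the second. This gives

$$|D(\nu,\nu)|\le C(N^{-5/12}+LN^{-4})\,v .$$

For $\sigma=\nu$ and $\sigma'=u$, use Lemma 4 for $\nu$ and (7) for $u$. This gives

$$|D(\nu,u)|\le C\sqrt{Lv}\,|u|\Big(\sum_{j=j_0}^{j_1}p_j^{-1/2}2^{-3j/2}+\sum_{j>j_1}2^{-3j/2}\Big)\le CN^{-2}\sqrt{Lv}\,|u| .$$

Also, $J(u)+D(u,u)=|u|^2+|\Phi(u)|^2/\lambda\ge|u|^2$. The minimum in (3) therefore lies between $-CLN^{-4}v$ and $0$. Since $L/c\ge c^{-10}$,

$$|\tilde v-v|\le C(N^{-5/12}+LN^{-4})\,v\le C(A^{-5/12}+A^{-4})\,cv .$$

For large $A$ this is at most $cv/2$. As $1-c/2\ge1/(1+c)$, the model is accurate. ∎

## 6 The 2-D Case

In the plane the cells cannot be ordered as in Lemma 4, so a weaker substitute is proved. On a grid of mesh $t\le1$, Cauchy–Schwarz bounds $\sum_Q\sqrt{\kappa_Q\mathcal E(Q)}$ by $Ct^{-1}\sqrt v$. The exponent can always be improved, because every square either has a part with few samples, or is so well sampled that little energy reaches its interior.

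**Lemma 5** *There is an absolute $\eta\in(0,1)$ such that, for every sample set, every $x$ and every grid of squares of side $t$ in the plane,*

$$\sum_Q\sqrt{\kappa_Q\mathcal E(Q)}\le C(1+1/t)^{1-\eta}\sqrt v .$$

*Proof.* Let $T$ be a large multiple of $16$. Until $T$ is fixed, constants do not depend on it. A square has *order $k$* if it consists of $T^k\times T^k$ cells. Put $W(R)=\sum_{Q\subset R}\sqrt{\kappa_Q\mathcal E(Q)}$. Let $M_k$ be the least number such that $W(R)\le M_k\sqrt{\mathcal E(R)}$ for all squares $R$ of order $k$. Then $M_0\le1$.

Let $R$ have order $k\ge1$. Divide it into $T^2$ *children* of order $k-1$ and side $\tau\ge t$. One child $R'$ is singled out, according to two cases.

*Case 1: some child $R'$ has $\mu(R')<\lambda/\tau^2$.* Then $\sum_{Q\subset R'}\kappa_Q\le1$, so $W(R')\le\sqrt{\mathcal E(R)}$.

*Case 2: every child has at least $\lambda/\tau^2$ sample points.* The four corner children meet $\Omega$, so all children not touching $\partial R$ lie in $\Omega$. From these, form two squares of side $T\tau/4$ with disjoint closures. Let $R_*$ be one whose closure avoids $x$. It is tiled by blocks of $4\times4$ children, and each block is heavy. By Lemma 2,

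$$\tau^{-4}\int_{R_*}h^2+\tau^{-2}\int_{R_*}|\nabla h|^2\le C\mathcal E(R)/\lambda .$$

Take a smooth $\chi\ge0$ supported in $R_*$ and equal to $1$ on the concentric square of half the side, with $|\nabla\chi|\le C/(T\tau)$ and $|\nabla^2\chi|\le C/(T\tau)^2$. By Lemma 3(b), that concentric square has energy at most $C\mathcal E(R)/T$. It consists of $(T/8)^2$ children, so one of them has $\mathcal E(R')\le CT^{-3}\mathcal E(R)$. Fix $T$ so large that $CT^{-3}\le1/(16T^2)$. Then $W(R')\le M_{k-1}\sqrt{\mathcal E(R)}/(4T)$.

In both cases, by Cauchy–Schwarz, the other children contribute at most $\sqrt{T^2-1}\,M_{k-1}\sqrt{\mathcal E(R)}$. Since $\sqrt{T^2-1}\le T-1/(2T)$,

$$M_k\le\Big(T-\frac1{4T}\Big)M_{k-1}+1 .$$

Define $\eta$ by $T^{1-\eta}=T-1/(4T)$. Then $M_k\le2T^{k(1-\eta)}$. Finally, $\Omega$ is covered by one square of order $k$ with $T^k\le C(1+1/t)$. ∎

Two published results are used in the construction.

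**Wavelet expansion** [1, 13]. There is a bounded extension operator $H\to H^2(\mathbb R^2)$. The space $H^2(\mathbb R^2)$ has a Riesz basis of functions $2^{-j}\varphi(2^jy-k)$, with $j\ge0$ and $k\in\mathbb Z^2$, where $\varphi$ is taken from a finite set of compactly supported $C^2$ functions. (Sufficiently smooth Daubechies wavelets will do, with the scaling function included at level $0$.)

Now let $\Psi_j$ denote the basis functions of level $j$ whose supports meet $\Omega$, so that $|\Psi_j|\le C4^j$. Expanding the extension of $f$ gives linear functionals $\beta_\psi$ such that, for $f\in H_\circ$ and all square-summable $\theta$,

$$f=\sum\beta_\psi(f)\psi\ \text{ in }H,\qquad\sum\beta_\psi(f)^2\le CS(f),\qquad S\Big(\sum\theta_\psi\psi\Big)\le C\sum\theta_\psi^2.\tag{8}$$

**Matrix deviation inequality** [18, Theorem 9.1.1]. Let $\mathcal T$ be a bounded subset of a finite-dimensional Euclidean space $Y$. Put $\omega(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}|\langle g,y\rangle|$, where $g$ is a standard Gaussian vector in $Y$. If $G:Y\to\mathbb R^m$ has independent $N(0,1/m)$ entries, then

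$$\mathbb E\sup_{y\in\mathcal T}\big||Gy|-|y|\big|\le C\omega(\mathcal T)/\sqrt m.\tag{9}$$

As before, put $\|\sigma\|_{(j)}=\sum_{\psi\in\Psi_j}|\sigma(\psi)|$. Then

$$\|\sigma\|_{(j)}\le C2^{-j}\|\sigma\|_1,\qquad\sum_\psi\sigma(\psi)^2\le CS(r_\sigma)\ \ (\sigma\text{ balanced}),\qquad\|\nu\|_{(j)}\le C2^{j(1-\eta)}\sqrt{\lambda v}.\tag{10}$$

The first inequality holds because the supports at each level have bounded overlap. The second is dual to the last inequality of (8). For the third, split $\Psi_j$ into boundedly many classes, so that the supports in each class lie in distinct cells of a grid of mesh $\asymp2^{-j}$, and apply Lemmas 3(a) and 5.

Let $H_j$ consist of the $f\in H_\circ$ whose coefficients $\beta_\psi(f)$ vanish at all levels below $j$. Its codimension is at most $C4^j$. By (8), its elements satisfy

$$\sup f^2\le C4^{-j}S(f).\tag{11}$$

For $j_0<j_1$, let $Y$ be the orthogonal complement of $H_{j_1}$ in $H_{j_0}$, and let $\Pi$ be the orthogonal projection of $H_\circ$ onto $Y$. Define

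$$\mathcal A=\{\Pi r_\nu/\sqrt{\lambda v}\},\qquad\mathcal B=\{\Pi r_\sigma:\ \sigma\text{ balanced},\ S(r_\sigma)\le1,\ \|\sigma\|_1\le2\sqrt L\}.$$

In $\mathcal A$, all points $x$ and all sample sets of at most $l$ points are allowed. The set $\mathcal B$ is convex, symmetric and contained in the unit ball. It contains $\mathcal A$, by (2). It also contains $\Pi r_u/\sqrt{\lambda J(u)}$ for all nonzero balanced weights $u$.

**Lemma 6** *Let $m=4^{j_0}$ and suppose $m^2\ge L$. Then, for every $j_1>j_0$,*

$$\omega(\mathcal A)\le CL^{1/4-\eta/8},\qquad\omega(\mathcal B)^2\le C\,\frac Lm\log\frac{em^2}L .$$

*Proof.* For a standard Gaussian $g$ in $Y$,

$$S(\Pi r_\sigma,g)=\sigma(g)=\sum_{j\ge j_0}\sum_{\psi\in\Psi_j}\sigma(\psi)\beta_\psi(g).$$

By (8), $\beta_\psi(g)=C\gamma_\psi$, where each $\gamma_\psi$ is a centered Gaussian of variance at most $1$. Hence $\mathbb E(|\gamma_\psi|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. Independence is not needed.

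Consider a family of balanced measures with $S(r_\sigma)\le1$ and $\|\sigma\|_{(j)}\le C\rho_j$, where $\rho_j\le2^j$ for $j\ge j_0$. By (10), every member satisfies

$$\Big|\sum_{\psi\in\Psi_j}\sigma(\psi)\gamma_\psi\Big|\le Cs\rho_j+C\Big(\sum_{\psi\in\Psi_j}(|\gamma_\psi|-s)_+^2\Big)^{1/2}.$$

The right side does not depend on $\sigma$, and its mean is at most $Cs\rho_j+C2^je^{-s^2/4}$. Take $s=2\sqrt{\log(2^j/\rho_j)}$. For the set of the corresponding vectors $\Pi r_\sigma$, this gives

$$\omega\le C\sum_{j\ge j_0}\rho_j\sqrt{\log(e2^j/\rho_j)} .$$

For $\mathcal B$, take $\rho_j=2^{-j}\sqrt L$. The sum is at most a constant times its first term, which gives the stated bound.

For $\mathcal A$, (10) allows $\rho_j=\min\{2^{j(1-\eta)},2^{-j}\sqrt L\}$. These numbers decrease geometrically on both sides of the level where $2^j=L^{1/(4-2\eta)}$, and $\log(e2^j/\rho_j)\le C(j+1)$. So the sum is at most $CL^{(1-\eta)/(4-2\eta)}\sqrt{\log(eL)}$. The exponent is strictly less than $1/4-\eta/8$, which absorbs the logarithm. ∎

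**Theorem 6.1** *Let $d=2$ and $\alpha=\eta/8$. If $c\ge L^{-\alpha}$, there is an accurate model of dimension at most $C\sqrt{(L/c)\log(e/c)}$.*

*Proof.* Put $\varepsilon=\sqrt{c/6}<1/2$. For a constant $A\ge2$, let $m=4^{j_0}$ be the least power of $4$ with $m^2\ge A(L/c)\log(e/c)$. By Lemma 6,

$$\frac{\omega(\mathcal A)}{\sqrt m}\le CA^{-1/4}L^{-\alpha}\le CA^{-1/4}c,\qquad\frac{\omega(\mathcal B)^2}m\le C\,\frac{2+\log A}A\,c .$$

Take $A$ large. By (9) and Markov's inequality, for every $j_1>j_0$ there is a linear map $G:Y\to\mathbb R^m$ such that

$$\big||Gy|^2-S(y)\big|\le\varepsilon^2/2\ \text{ on }\mathcal A,\qquad\big||Gy|^2-S(y)\big|\le\varepsilon/4\ \text{ on }\mathcal B .$$

If $y,y'\in\mathcal B$, then $(y\pm y')/2\in\mathcal B$. Polarization therefore gives $|Gy\cdot Gy'-S(y,y')|\le\varepsilon/2$.

Let the components of $\Phi$ be an orthonormal basis of the orthogonal complement of $H_{j_0}$ in $H_\circ$, together with the $m$ components of the map $p\mapsto G\Pi r_{\delta_p}$. Their number is at most $Cm$. By (11),

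$$\Big|\lambda D(\sigma,\sigma')-\big[G\Pi r_\sigma\cdot G\Pi r_{\sigma'}-S(\Pi r_\sigma,\Pi r_{\sigma'})\big]\Big|\le C4^{-j_1}\|\sigma\|_1\|\sigma'\|_1 .$$

Use a value of $j_1$ so large that the right side is at most $\varepsilon^2/2$ whenever $\|\sigma\|_1,\|\sigma'\|_1\le2\sqrt L$. Apply these estimates to $\nu/\sqrt{\lambda v}$ and $u/\sqrt{\lambda J(u)}$. For every sample set of at most $l$ points, every $x$ and all balanced weights $u$,

$$|D(\nu,\nu)|\le\varepsilon^2v,\qquad|D(\nu,u)|\le\varepsilon\sqrt{vJ(u)},\qquad|D(u,u)|\le\varepsilon J(u).$$

The expression minimized in (3) is then at least $J(u)/2-2\varepsilon\sqrt{vJ(u)}\ge-2\varepsilon^2v$, and it vanishes at $u=0$. Hence $|\tilde v-v|\le3\varepsilon^2v=cv/2$, and the model is accurate. ∎

Unlike the model for curves, this one is obtained by a random choice. Whether its factor $\sqrt{\log(e/c)}$ is necessary is left open.

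## References

[1] R. A. Adams. *Sobolev Spaces.* Academic Press, 1975.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[3] B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 24:246–262, 1993.

[4] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In *ICML*, 2017.

[5] P. Bach. Truly optimal low rank thin plate spline smoothing using a truncated Demmler-Reinsch basis. arXiv:2609.30046, 2026.

[6] D. R. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

[7] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. In *COLT*, 2019.

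[8] K. Höllig. Approximationszahlen von Sobolev-Einbettungen. *Mathematische Annalen*, 242:273–281, 1979.

[9] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[10] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333, 1977.

[11] D. Keren and M. Werman. Variations on regularization. In *ICPR*, 1990.

[12] D. Keren and M. Werman. Probabilistic analysis of regularization. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 15:982–995, 1993.

[13] Y. Meyer. *Wavelets and Operators.* Cambridge University Press, 1992.

[14] D. Nieman, B. Szabó, and H. van Zanten. Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression. arXiv:2212.11031, 2022.

[15] A. Solin and S. Särkkä. Hilbert space methods for reduced-rank Gaussian process regression. *Statistics and Computing*, 30:419–446, 2020.

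[16] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

[17] S. Vakili, J. Scarlett, D. Shiu, and A. Bernacchia. Improved convergence rates for sparse approximation methods in kernel-based learning. In *ICML*, 2022.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] G. Wahba. Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society B*, 45:133–150, 1983.

[20] S. N. Wood. Thin plate regression splines. *Journal of the Royal Statistical Society B*, 65:95–114, 2003.

[21] W. K. Wootters and B. D. Fields. Optimal state-determination by mutually unbiased measurements. *Annals of Physics*, 191:363–381, 1989.

[22] H. Zhu and C. Li. Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414, 2026.
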